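\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theor}[defn]{Theorem}
\newtheorem{pro}[defn]{Proposition}
\newtheorem{lemma}[defn]{Lemma}

\newcommand{\CS}{\mathcal{CS}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\gen}{\mathsf{gen}}
\newcommand{\jb}{\mathsf{b}}
\newcommand{\folp}{\textsf{FOLP}}
\newcommand{\folpb}{\textsf{FOLPb}}
\newcommand{\fojt}{\textsf{FOJT45}}
\newcommand{\ax}[1]{\textbf{#1}}

\title{Constant domain completeness for first-order justification logic\\ without templates}
\author{Claude}
\date{Autonomous unpublished manuscript}

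\begin{document}
\maketitle

\begin{abstract}
Fitting and Salvatore proved that \folpb, the first-order logic of proofs with an explicit Barcan axiom, is complete for constant domain Fitting models, provided the constant specification is variant closed and axiomatically appropriate. Their proof rests on a calculus of templates. We give a short proof that needs neither templates nor any assumption on the constant specification: a single Henkin set, taken as the only world, is already a countermodel. For each axiomatically appropriate constant specification we also construct, again without templates, one fully explanatory model in which every consistent set of sentences holds at some world. Both results are proved for first-order \textsf{JT45} as well.
\end{abstract}

\section{Introduction}

A justification logic records the reasons that a modal logic leaves implicit. Its characteristic formulas have the form $t{:}\varphi$, where the term $t$ names a proof of $\varphi$, or some other evidence for it. The subject began with Artemov's Logic of Proofs \textsf{LP}, an explicit version of \textsf{S4} \cite{Artemov01}. Fitting gave \textsf{LP} a possible world semantics \cite{Fitting05}. Artemov and Yavorskaya introduced its quantified extension \folp\ \cite{AY11}, which Fitting proved complete for models with growing domains \cite{Fitting14}.

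Constant domains were treated by Fitting and Salvatore \cite{FS18}. They added an explicit Barcan axiom to \folp, and showed that the resulting logic \folpb\ is complete for constant domain models when the constant specification is variant closed and axiomatically appropriate \cite[Theorem 8.3]{FS18}. Their argument follows the modal one \cite{HC96}, in which successor worlds have to be built from a fixed stock of witnesses. Since one box now corresponds to infinitely many terms, they control this construction with families of formulas given by \emph{templates}. Most of their proof is devoted to these.

The point of this paper is that completeness requires no successor worlds. A formula $t{:}\varphi$ can be made false just by withholding evidence. So one world is enough, and then the domain is constant automatically. The only new condition to check is the one belonging to the Barcan axiom, and it follows from the ordinary Henkin property. The resulting proof, in Sections~\ref{ext} and~\ref{can}, works for every constant specification and does not even use internalization.

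One-world models are not our invention. They are due to Mkrtychev for \textsf{LP} \cite{Mkr97} and to Fitting for \folp\ \cite{Fitting14}. Ghari builds one from a single Henkin set in proving tableau completeness for \folp\ \cite{Ghari16}, and this is the closest precedent for our construction. Yavorskaya and Popova dispense with hypotheses on the constant specification for a related logic with growing domains \cite{YP25}. What we add here is that the one-world method applies to the Barcan systems and yields the theorem of \cite{FS18}.

Fitting and Salvatore also show that their canonical model is \emph{fully explanatory}: whatever holds at all accessible worlds has a justification. For such a model successor worlds really are needed. In Section~\ref{full} we construct one for every axiomatically appropriate constant specification. Its worlds are not theirs, which are defined in terms of templates, but it too satisfies each consistent set of sentences at some world. We keep the outline of their construction and replace the template calculus by recursive saturation, an idea from classical model theory \cite{BS76}. Computable sets of formulas have also been used in a canonical model for quantified modal logic by Harrison-Trainor \cite{HT19}. Section~\ref{jt} carries both results over to first-order \textsf{JT45}. We take our definitions from \cite{FS18}, but use none of the results proved there.

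\section{\folpb: Language and axiom system}

\begin{defn}[Language]
There are countably many individual variables $x,y,\dots$, predicate symbols $P$ of each arity, justification variables $p_i$ and justification constants $c_i$. Terms and formulas are given by
\begin{align*}
t &::= p_i \mid c_i \mid (t\cdot t)\mid (t+t)\mid {!t}\mid \jb(t)\mid \gen_x(t),\\
\varphi &::= Px_1\dots x_n\mid \bot\mid (\varphi\to\varphi)\mid \forall x\varphi\mid t{:}_X\varphi,
\end{align*}
where $X$ is a finite set of individual variables. The other connectives are abbreviations.
\end{defn}

The prefix $t{:}_X$ binds every variable outside $X$. Thus the free occurrences in $t{:}_X\psi$ are those in the subscript, together with the free occurrences in $\psi$ of members of $X$. The index of $\gen_x$ does not count as an occurrence of $x$. A \emph{sentence} is a formula with no free variables. We write $t{:}\varphi$ for $t{:}_\emptyset\varphi$, and $Xy$ for $X\cup\{y\}$ when $y\notin X$.

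Substitution acts on free occurrences, including those in subscripts. We say $y$ is \emph{free for $x$} in $\varphi$ if no substituted occurrence is captured by a quantifier and, for each subformula $t{:}_X\psi$ in which a replacement is made, $y$ belongs to $X$ if it is free in $\psi$.

\begin{defn}[Axiom system]
The rules are modus ponens and generalization. The axioms are the following.
\begin{center}
\begin{tabular}{ll}
\ax{A1} & the axioms of classical first-order logic\\
\ax{A2} & $t{:}_{Xy}\varphi\to t{:}_X\varphi$, for $y$ not free in $\varphi$\\
\ax{A3} & $t{:}_X\varphi\to t{:}_{Xy}\varphi$\\
\ax{B1} & $t{:}_X\varphi\to\varphi$\\
\ax{B2} & $t{:}_X(\varphi\to\psi)\to(s{:}_X\varphi\to(t\cdot s){:}_X\psi)$\\
\ax{B3} & $t{:}_X\varphi\to(t+s){:}_X\varphi$ \ and \ $s{:}_X\varphi\to(t+s){:}_X\varphi$\\
\ax{B4} & $t{:}_X\varphi\to{!t}{:}_X\,t{:}_X\varphi$\\
\ax{B5} & $t{:}_X\varphi\to\gen_x(t){:}_X\forall x\varphi$, for $x\notin X$\\
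\ax{Bb} & $\forall y\,t{:}_{Xy}\varphi(y)\to\jb(t){:}_X\forall y\varphi(y)$
\end{tabular}
\end{center}
\end{defn}

Any of the usual choices for \ax{A1} will do. In particular, generalization followed by instantiation lets us substitute $y$ for $x$ in a theorem whenever $y$ is free for $x$.

\begin{defn}[Constant specification]
A \emph{constant specification} $\CS$ is a set of sentences $c{:}\psi$, with $c$ a constant and $\psi$ an axiom. It is \emph{axiomatically appropriate} if every axiom appears as such a $\psi$. We write $\vdash_\CS\varphi$ if $\varphi$ is provable when the members of $\CS$ are added to the axioms. A set of sentences is \emph{consistent} if no conjunction of finitely many of its members is refutable in this system.
\end{defn}

\section{Semantics}

Let $\D$ be a non-empty set. A \emph{$\D$-formula} comes from a formula by putting members of $\D$ for some of its free variables. It is \emph{closed} if no free variables remain. Let $d(\varphi)$ be the set of members of $\D$ occurring in $\varphi$. Since $t{:}_X$ binds the variables outside $X$, every $\D$-formula has the following property:
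\begin{equation}\label{star}
d(\psi)\subseteq X\quad\text{for each subformula } t{:}_X\psi .
\end{equation}
Conversely, an expression that has members of $\D$ in argument places and subscripts and obeys \eqref{star} is a $\D$-formula, as one sees by replacing those members with new variables. We abbreviate
\[
[t]\varphi \;=\; t{:}_{d(\varphi)}\varphi .
\]
This formula is closed even when $\varphi$ is not.

\begin{defn}[Fitting model]
A \emph{Fitting model for \folpb} is a structure $\M=\langle\W,\R,\D,\I,\E\rangle$. Here $\R$ is a reflexive and transitive relation on the non-empty set $\W$ of worlds, $\D$ is a non-empty set, and $\I(P,w)\subseteq\D^n$ for each $n$-ary $P$ and $w\in\W$. The \emph{evidence function} $\E$ assigns a set $\E(t,\varphi)\subseteq\W$ to each term $t$ and $\D$-formula $\varphi$, subject to these conditions.
\begin{center}
\begin{tabular}{ll}
$\cdot$ Condition & $\E(t,\varphi\to\psi)\cap\E(s,\varphi)\subseteq\E(t\cdot s,\psi)$\\
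$+$ Condition & $\E(t,\varphi)\cup\E(s,\varphi)\subseteq\E(t+s,\varphi)$\\
$!$ Condition & $\E(t,\varphi)\subseteq\E({!t},t{:}_X\varphi)$ for finite $X$ with $d(\varphi)\subseteq X\subseteq\D$\\
$\R$ Closure & if $w\in\E(t,\varphi)$ and $w\R v$, then $v\in\E(t,\varphi)$\\
Instantiation & $\E(t,\varphi(x))\subseteq\E(t,\varphi(a))$ for $a\in\D$\\
$\gen_x$ Condition & $\E(t,\varphi)\subseteq\E(\gen_x(t),\forall x\varphi)$\\
$\jb$ Condition & $\bigcap_{a\in\D}\E(t,\varphi(a))\subseteq\E(\jb(t),\forall y\varphi(y))$
\end{tabular}
\end{center}
The model \emph{meets} $\CS$ if $\E(c,\psi)=\W$ for all $c{:}\psi\in\CS$.
\end{defn}

\begin{defn}[Truth and validity]
Truth at a world is defined for closed $\D$-formulas. We have $w\Vdash P\vec a$ iff $\vec a\in\I(P,w)$. The clauses for $\bot$, $\to$ and $\forall$ are classical, with quantifiers ranging over $\D$. If $\vec x$ lists the free variables of $\psi$, then $w\Vdash t{:}_X\psi(\vec x)$ iff
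\begin{itemize}
\item[(a)] $w\in\E(t,\psi(\vec x))$, and
\item[(b)] $v\Vdash\psi(\vec a)$ for all $v$ with $w\R v$ and all $\vec a$ from $\D$.
\end{itemize}
We write $\Vdash_\CS\varphi$ if the universal closure of $\varphi$ is true at every world of every model meeting $\CS$.
\end{defn}

\section{Soundness}

We include the routine direction so that the account is self-contained.

\begin{theor}[Soundness]\label{sound}
For any constant specification $\CS$, if $\vdash_\CS\varphi$ then $\Vdash_\CS\varphi$.
\end{theor}

\begin{proof}
Fix a model meeting $\CS$. We show by induction on proofs that all closed instances of theorems are true at all worlds. The rules and \ax{A1} are handled as in classical logic. The truth of a closed $t{:}_X\psi$ does not depend on $X$, which gives \ax{A2}. In an instance of \ax{A3}, the right body comes from the left one by putting a member of $\D$ for $y$. So (a) is preserved by Instantiation, and (b) passes to a special case. Reflexivity gives \ax{B1}. For \ax{B2}, \ax{B3}, \ax{B5} and \ax{Bb}, clause (a) of the conclusion comes from the matching evidence condition, and clause (b) from classical reasoning at each accessible world. For \ax{B4}, clause (a) comes from the $!$ Condition, and (b) from $\R$ Closure and transitivity. For $c{:}\psi\in\CS$, clause (a) holds because the model meets $\CS$, and (b) because $\psi$ is an axiom.
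\end{proof}

\section{Language Extension}\label{ext}

Fix an arbitrary constant specification $\CS$ and a countably infinite set $\V$ of new symbols $a,b,\dots$, called \emph{witnesses}. A \emph{Henkin formula} is a $\V$-formula. We do not enlarge the axiom system or $\CS$. Instead we read witnesses as free variables.

\begin{defn}[Provability with witnesses]
For a Henkin formula $\varphi$, let $\varphi^*$ result from replacing its distinct witnesses by distinct variables not occurring in $\varphi$. We write $\vdash\varphi$ if $\vdash_\CS\varphi^*$.
\end{defn}

The choice of variables does not matter. By \eqref{star} all their occurrences are free, so substitution takes us from one choice to any other through a third that is disjoint from both. On formulas without witnesses, $\vdash$ is just $\vdash_\CS$.

\begin{lemma}\label{basic}
The following hold for Henkin formulas.
\begin{enumerate}
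\item The tautologies, the instances of \ax{A2}--\ax{Bb}, and the formulas $\forall x\varphi(x)\to\varphi(x)$ and $\forall x\varphi(x)\to\varphi(a)$ are provable. Provability is closed under modus ponens, generalization, and the rule from $\chi\to\varphi$ to $\chi\to\forall x\varphi$ for $x$ not free in $\chi$.
\item If $\vdash\varphi(x)$ then $\vdash\varphi(a)$. The converse holds if $a$ does not occur in $\varphi(x)$.
\item If $X$ is a finite set of witnesses including $d(\varphi)$, then $\vdash t{:}_X\varphi\leftrightarrow[t]\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case use one replacement $*$ for all the formulas involved.

1. The replacement turns each listed formula or inference into one of the same form without witnesses. For $\forall x\varphi(x)\to\varphi(a)$, note that the variable replacing $a$ is free for $x$, since it is never quantified and \eqref{star} holds.

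2. The first claim follows from item 1. For the converse, $\varphi(a)^*$ is $\varphi(x)^*$ with a new variable substituted for $x$, and we may substitute $x$ back.

3. After the replacement this is repeated use of \ax{A2} and \ax{A3}.
\end{proof}

\begin{defn}[Henkin set]
A set of Henkin formulas is \emph{consistent} if there is no conjunction $\chi$ of finitely many of its members with $\vdash\neg\chi$. A \emph{Henkin set} is a maximal consistent set $\Gamma$ of closed Henkin formulas that contains a closed formula $\forall x\varphi(x)$ whenever it contains $\varphi(a)$ for every $a\in\V$.
\end{defn}

As usual, a Henkin set contains the provable closed formulas, is closed under modus ponens, and contains exactly one of $\varphi$ and $\neg\varphi$ for each closed $\varphi$.

\begin{lemma}[Henkin--Lindenbaum]\label{henkin}
Every consistent set of sentences is included in a Henkin set.
\end{lemma}

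\begin{proof}
Go through the closed Henkin formulas $\forall x\varphi(x)$ one at a time. For each, add $\varphi(a)\to\forall x\varphi(x)$, where $a$ occurs neither in $\varphi(x)$ nor in anything added before. If such a step destroyed consistency, we would have $\vdash\chi\to\varphi(a)$ and $\vdash\chi\to\neg\forall x\varphi(x)$ for a conjunction $\chi$ of formulas already present. By Lemma~\ref{basic} the first gives $\vdash\chi\to\forall x\varphi(x)$, so $\vdash\neg\chi$, which is impossible. Now extend the union to a maximal consistent set of closed Henkin formulas.
\end{proof}

\section{Canonical Models}\label{can}

Any family of Henkin sets determines a model. Completeness needs only a family with one member, but the general case takes no more work and will be used in Section~\ref{full}.

\begin{defn}[Canonical model on $\W$]
Let $\W$ be a non-empty family of Henkin sets. The model $\M_\W$ has worlds $\W$ and domain $\V$, and
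\begin{itemize}
\item $\Gamma\R\Delta$ iff every member of $\Gamma$ of the form $[t]\varphi$ belongs to $\Delta$;
\item $\vec a\in\I(P,\Gamma)$ iff $P\vec a\in\Gamma$;
\item $\Gamma\in\E(t,\varphi)$ iff $[t]\varphi\in\Gamma$.
\end{itemize}
\end{defn}

\begin{lemma}\label{model}
$\M_\W$ is a Fitting model for \folpb\ meeting $\CS$.
\end{lemma}

\begin{proof}
Reflexivity, transitivity and $\R$ Closure are immediate from the definition of $\R$. A member $c{:}\psi$ of $\CS$ is the provable sentence $[c]\psi$, so it belongs to every world.

By Lemma~\ref{basic}(3), we have $\Gamma\in\E(t,\varphi)$ iff $t{:}_X\varphi\in\Gamma$, for any finite set $X\supseteq d(\varphi)$ of witnesses. Hence the $\cdot$, $+$, $!$ and $\gen_x$ Conditions follow directly from \ax{B2}, \ax{B3}, \ax{B4} and \ax{B5}. (For the first, take $X=d(\varphi\to\psi)$.)

\emph{Instantiation.} Let $X=d(\varphi(x))$. By \ax{A3}, $\vdash t{:}_X\varphi(x)\to t{:}_{Xx}\varphi(x)$. Here $x$ is free only in the consequent, so substituting $a$ gives $\vdash[t]\varphi(x)\to t{:}_{X\cup\{a\}}\varphi(a)$, as required.

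\emph{$\jb$ Condition.} Let $X=d(\varphi(y))$ and suppose $\Gamma\in\E(t,\varphi(a))$ for all $a\in\V$. Then $\Gamma$ contains all the formulas $t{:}_{X\cup\{a\}}\varphi(a)$. These are exactly the instances of the closed formula $\forall y\,t{:}_{Xy}\varphi(y)$, so the Henkin set $\Gamma$ contains that too. By \ax{Bb} it contains $[\jb(t)]\forall y\varphi(y)$.
\end{proof}

\begin{lemma}[Truth lemma]\label{truth}
In $\M_\W$, for every $\Gamma\in\W$ and every closed Henkin formula $\varphi$, we have $\Gamma\Vdash\varphi$ iff $\varphi\in\Gamma$.
\end{lemma}

\begin{proof}
We use induction on the number of connectives, quantifiers and justification prefixes. The atomic case is the definition of $\I$, and the cases of $\bot$, $\to$ and $\forall$ hold because $\Gamma$ is a Henkin set. Let $\varphi$ be $t{:}_X\psi(\vec x)$, where $\vec x$ lists the free variables of $\psi$. By Lemma~\ref{basic}(3), $\varphi\in\Gamma$ is equivalent to $[t]\psi(\vec x)\in\Gamma$, which is clause (a). So it suffices to show that (a) implies (b). If (a) holds and $\Gamma\R\Delta$, then $[t]\psi(\vec x)\in\Delta$. By \ax{B1} and Lemma~\ref{basic}(2), $\vdash[t]\psi(\vec x)\to\psi(\vec a)$ for every $\vec a$. Hence $\psi(\vec a)\in\Delta$, and $\Delta\Vdash\psi(\vec a)$ by the induction hypothesis.
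\end{proof}

\begin{theor}[Completeness for \folpb]\label{complete}
Let $\CS$ be any constant specification. Every consistent set of sentences is true in a Fitting model for \folpb\ that meets $\CS$ and has one world and a countable domain. In particular, for every sentence $\varphi$, if $\Vdash_\CS\varphi$ then $\vdash_\CS\varphi$.
\end{theor}

\begin{proof}
Extend the set to a Henkin set $\Gamma$ by Lemma~\ref{henkin}, and apply Lemmas~\ref{model} and~\ref{truth} with $\W=\{\Gamma\}$. For the last claim, if $\varphi$ is unprovable then $\{\neg\varphi\}$ is consistent.
\end{proof}

\section{Fully Explanatory Models}\label{full}

The Completeness Theorem is now proved. We turn to the additional property that Fitting and Salvatore establish for their canonical model \cite[Theorem 8.5]{FS18}.

\begin{defn}[Fully explanatory]
A model is \emph{fully explanatory} if, for every world $w$ and every closed $\D$-formula $\varphi$ true at all worlds accessible from $w$, there is a term $t$ with $w\Vdash[t]\varphi$.
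\end{defn}

To refute a single sentence, one world is still enough.

\begin{pro}
For any $\CS$, every sentence $\varphi$ with $\nvdash_\CS\varphi$ is false in a fully explanatory one-world model for \folpb\ meeting $\CS$.
\end{pro}

\begin{proof}
Take the countermodel of Theorem~\ref{complete} and a justification variable $p_i$ not occurring in $\varphi$. Reset $\E(t,\psi)$ to $\W$ for all $\psi$ whenever $p_i$ occurs in $t$. The evidence conditions survive, because in each of them the term in the conclusion contains the terms in the hypothesis. Formulas without $p_i$ keep their truth values, and $[p_i]\psi$ is now true for every true closed $\psi$.
\end{proof}

Infinite sets may need more worlds. For a $0$-ary $P$, the set consisting of $P$ and all $\neg t{:}P$ has no fully explanatory one-world model. Yet it is consistent, since it holds at a world where $P$ is true and which sees a world where $P$ is false, with $\E$ constantly $\W$. \emph{For the rest of this section $\CS$ is axiomatically appropriate.} We begin with a familiar fact \cite{AY11}.

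\begin{lemma}[Internalization]\label{intern}
Let $X$ be a finite set of variables and witnesses that contains all witnesses of the formulas below.
\begin{enumerate}
\item If $\vdash\varphi$, then $\vdash s{:}_X\varphi$ for some $s$.
\item If $\vdash\varphi_i\to\psi$ for $i=1,\dots,n$, then for any $t_1,\dots,t_n$ there is one term $s$ such that $\vdash t_i{:}_X\varphi_i\to s{:}_X\psi$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Replacing witnesses by new variables, we may assume there are none, and by \ax{A3} we may assume $X=\emptyset$. Now use induction on the proof of $\varphi$. Axioms are covered by $\CS$, members of $\CS$ by \ax{B4}, modus ponens by \ax{B2}, and generalization by \ax{B5}.

2. Choose $r_i$ with $\vdash r_i{:}_X(\varphi_i\to\psi)$. By \ax{B2} and \ax{B3} we can take $s=r_1\cdot t_1+\dots+r_n\cdot t_n$.
\end{proof}

For a Henkin set $\Gamma$, let $\Gamma^\#$ be the set of closed Henkin formulas $\varphi$ such that $[t]\varphi\in\Gamma$ for some $t$.

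\begin{lemma}\label{sharp}
If $\varphi$ is closed and $\Gamma^\#\cup\{\neg\varphi\}$ is inconsistent, then $\varphi\in\Gamma^\#$.
\end{lemma}

\begin{proof}
We have $\vdash\psi_1\to(\dots\to(\psi_n\to\varphi))$ for some $\psi_1,\dots,\psi_n\in\Gamma^\#$. Internalize this theorem, and apply the $\cdot$ Condition $n$ times at $\Gamma$.
\end{proof}

\begin{defn}[Saturation]
A \emph{type} $q(x)$ is a recursively enumerable set of Henkin formulas that has no free variable other than $x$ and mentions only finitely many witnesses altogether. A set $T$ of closed Henkin formulas is \emph{saturated} if, for every type $q(x)$ such that $T\cup q(x)$ is consistent, there is a witness $a$ such that $T\cup q(a)$ is consistent.
\end{defn}

Recursive enumerability, with respect to a fixed G\"odel numbering, is only a convenient way to obtain a countable collection closed under the syntactic operations used below. No effectiveness is required of $\CS$ or $T$.

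\begin{pro}[Expansion]\label{expand}
Let $T$ be saturated, and let $F$ be a finite set of closed Henkin formulas with $T\cup F$ consistent. Then $T\cup F$ is included in a saturated Henkin set.
\end{pro}

\begin{proof}
List all types as $q_1(x_1),q_2(x_2),\dots$. We define types $F=F_0\subseteq F_1\subseteq\cdots$ consisting of closed formulas, keeping $T\cup F_n$ consistent. If $T\cup F_{n-1}\cup q_n(x_n)$ is inconsistent, put $F_n=F_{n-1}$. Otherwise apply the saturation of $T$ to the type $F_{n-1}\cup q_n(x_n)$. It gives a witness $a$ for which $F_n=F_{n-1}\cup q_n(a)$ is consistent with $T$.

The set $\Delta=T\cup\bigcup_nF_n$ is consistent. By construction, if a type $q(x)$ is consistent with $\Delta$, then $q(a)\subseteq\Delta$ for some $a$. So $\Delta$ is saturated. Taking $q=\{\varphi\}$ with $\varphi$ closed shows that $\Delta$ is maximal. Finally, suppose the closed formula $\forall x\varphi(x)$ is not in $\Delta$. Then $\Delta\cup\{\neg\varphi(x)\}$ is consistent by Lemma~\ref{basic}(1), so $\neg\varphi(a)\in\Delta$ for some $a$. Thus $\Delta$ is a Henkin set.
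\end{proof}

\begin{pro}\label{transfer}
If $\Gamma$ is a saturated Henkin set, then $\Gamma^\#$ is saturated.
\end{pro}

\begin{proof}
Let the type $q(x)$ be consistent with $\Gamma^\#$, and let $X$ be the finite set of its witnesses. Then
\[
q^\Diamond(x)=\{\,\neg\, t{:}_{Xx}\neg\pi(x)\mid t\text{ a term, }\pi(x)\text{ a finite conjunction of members of }q(x)\,\}
\]
is also a type. We claim that it is consistent with $\Gamma$. If not, then for some $\gamma\in\Gamma$,
\[
\vdash\gamma\to\bigl(t_1{:}_{Xx}\neg\pi_1\vee\dots\vee t_n{:}_{Xx}\neg\pi_n\bigr).
\]
Put $\pi=\pi_1\wedge\dots\wedge\pi_n$. Since $\vdash\neg\pi_i\to\neg\pi$, Lemma~\ref{intern}(2) gives a term $s$ with $\vdash\gamma\to s{:}_{Xx}\neg\pi$. As $\gamma$ is closed, $\vdash\gamma\to\forall x\,s{:}_{Xx}\neg\pi$. By \ax{Bb}, $\jb(s){:}_X\forall x\neg\pi\in\Gamma$. So $\forall x\neg\pi\in\Gamma^\#$, contrary to the consistency of $\Gamma^\#\cup q(x)$. This proves the claim.

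Since $\Gamma$ is saturated and maximal, $q^\Diamond(a)\subseteq\Gamma$ for some $a$. Suppose $\Gamma^\#\cup q(a)$ were inconsistent. By Lemma~\ref{sharp}, $\neg\pi(a)\in\Gamma^\#$ for some finite conjunction $\pi(x)$ of members of $q(x)$. Then $t{:}_{X\cup\{a\}}\neg\pi(a)\in\Gamma$ for some $t$, by Lemma~\ref{basic}(3). But the negation of this formula belongs to $q^\Diamond(a)$, a contradiction.
\end{proof}

\begin{theor}\label{explan}
Let $\CS$ be axiomatically appropriate, and let $\W$ be the family of all saturated Henkin sets. Then $\M_\W$ is a fully explanatory Fitting model for \folpb\ meeting $\CS$, and every consistent set of sentences is true at one of its worlds.
\end{theor}

\begin{proof}
Every set of sentences is saturated: given a type, choose a witness not occurring in it and use Lemma~\ref{basic}(2). So every consistent set of sentences extends to a member of $\W$, by Proposition~\ref{expand}. In particular $\W\neq\emptyset$, for the logic is consistent: erasing quantifiers, individual variables and justification prefixes turns each theorem into a tautology. By Lemmas~\ref{model} and~\ref{truth}, it only remains to show that $\M_\W$ is fully explanatory.

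Let $\Gamma\in\W$, let $\varphi$ be closed, and suppose no $[t]\varphi$ is true at $\Gamma$. Then $\varphi\notin\Gamma^\#$, so $\Gamma^\#\cup\{\neg\varphi\}$ is consistent by Lemma~\ref{sharp}. By Propositions~\ref{transfer} and~\ref{expand} it is included in some $\Delta\in\W$. If $[t]\psi\in\Gamma$, then $[!t][t]\psi\in\Gamma$ by \ax{B4}, so $[t]\psi\in\Gamma^\#\subseteq\Delta$. Hence $\Gamma\R\Delta$, and $\varphi$ is false at $\Delta$.
\end{proof}

\section{The Case of First-Order \textsf{JT45}}\label{jt}

The logic \fojt\ of \cite{FS18} is a quantified version of the explicit \textsf{S5} studied in \cite{Pacuit05,Rubtsova06}. It has a unary operation $?$ in place of $\jb$, and in place of \ax{Bb} it has the axiom
\[
\ax{B6}\qquad \neg t{:}_X\varphi\to{?t}{:}_X\neg t{:}_X\varphi .
\]
In this section provability, consistency and validity refer to \fojt.

\begin{defn}[Fitting model for \fojt]
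We drop the $\jb$ Condition, require $\R$ to be an equivalence relation, and add two conditions.
\begin{center}
\begin{tabular}{ll}
Strong Evidence & if $w\in\E(t,\varphi)$, then $w\Vdash[t]\varphi$\\
$?$ Condition & $\W\setminus\E(t,\varphi)\subseteq\E({?t},\neg t{:}_X\varphi)$ for finite $X$ with $d(\varphi)\subseteq X\subseteq\D$
\end{tabular}
\end{center}
\end{defn}

In \cite{FS18} the $?$ Condition is stated only for $X=d(\varphi)$. We include larger $X$ because \ax{B6} does. This can only shrink the class of models, so our completeness results hold under either formulation.

\begin{theor}[Soundness and completeness for \fojt]
Let $\CS$ be any constant specification. For every sentence $\varphi$, we have $\vdash_\CS\varphi$ iff $\Vdash_\CS\varphi$. Every consistent set of sentences is true in a one-world Fitting model for \fojt\ meeting $\CS$.
\end{theor}

\begin{proof}
For soundness only \ax{B6} is new. If a closed $t{:}_X\psi$ is false at $w$, then $w\notin\E(t,\psi)$ by Strong Evidence. So $w\in\E({?t},\neg t{:}_X\psi)$, and $w\Vdash{?t}{:}_X\neg t{:}_X\psi$ by Strong Evidence again.

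For completeness, Sections~\ref{ext} and~\ref{can} apply with \ax{B6} listed in place of \ax{Bb} and the $\jb$ Condition omitted. We check the new requirements for every $\M_\W$. Strong Evidence follows from the Truth Lemma, and the $?$ Condition from \ax{B6} and Lemma~\ref{basic}(3). For symmetry, let $\Gamma\R\Delta$ and $[t]\psi\notin\Gamma$. By \ax{B6}, the formula $[?t]\neg[t]\psi$ belongs to $\Gamma$, and hence to $\Delta$. By \ax{B1}, $[t]\psi\notin\Delta$. Thus $\Delta\R\Gamma$.
\end{proof}

\begin{theor}
For axiomatically appropriate $\CS$, Theorem~\ref{explan} holds with \fojt\ in place of \folpb.
\end{theor}

\begin{proof}
We have just seen that every $\M_\W$ is a model for \fojt. Beyond this, the proof of Theorem~\ref{explan} uses \ax{Bb} only in Proposition~\ref{transfer}, where any term would serve in place of $\jb(s)$. So let $\alpha$ be $\forall y\,t{:}_{Xy}\varphi$, where $X\supseteq d(\varphi)$ is a finite set of witnesses. It suffices to find $u$ with $\vdash\alpha\to u{:}_X\forall y\varphi$. The argument is Prior's \cite{Prior56}, made explicit in \cite{FS18}.

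From $\vdash\neg t{:}_{Xy}\varphi\to\neg\alpha$ we obtain, by \ax{B6}, Lemma~\ref{intern}(2) and \ax{A2}, a term $s$ with $\vdash\neg t{:}_{Xy}\varphi\to s{:}_X\neg\alpha$. Let $\beta$ be the closed formula $\neg s{:}_X\neg\alpha$. Contraposition and \ax{B1} give $\vdash\beta\to\varphi$, so $\vdash\beta\to\forall y\varphi$. By Lemma~\ref{intern}(2) there is $u$ with $\vdash{?s}{:}_X\beta\to u{:}_X\forall y\varphi$. Finally, $\vdash\alpha\to\beta$ by \ax{B1}, and $\vdash\beta\to{?s}{:}_X\beta$ by \ax{B6}.
\end{proof}

\section{Future Work}

Fitting and Salvatore ask for Realization Theorems for \folpb\ and \fojt, and we have not addressed that question. Fully explanatory models are the usual starting point for semantic proofs of realization \cite{Fitting05}, so the saturated models of Section~\ref{full} may be of use there. Our one-world argument depends on the factivity axiom \ax{B1}. It would be interesting to see how far saturation goes for constant domain justification logics without that axiom.

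\end{document}
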